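# Bounding Patch Backdoors via Much Smaller Adversarial Attacks in Average-Pooled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on adversarial examples can erase backdoors, but the guarantees we know of require the trigger to fit inside the perturbation set. We ask what an exact $\ell_\infty$ attack of budget $\epsilon$ can do about a patch trigger of amplitude $\rho\gg\epsilon$. We study convolutional networks with small receptive fields, global average pooling and an affine head, on images containing $N$ conditionally i.i.d. cells.

For arbitrary weights and biases, a one-cell backdoor that hides from the attack stops working when the input is multiplied by $\epsilon/\rho$, provided this dimming shrinks clean logit gaps by at most a factor $L$. The exceptional probability is at most the power of the best level-$(1+L)/N$ test between natural and dimmed cells, and this bound is asymptotically attained.

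For ReLU networks without hidden biases no dimming is needed. If the cells are $\kappa$-unimodal, the backdoor risk exceeds the adversarial risk by at most $(1+\epsilon/\rho)(\rho/\epsilon)^{1+\kappa}/N$, and the leading constant is optimal. We derive a population guarantee for erasing without clean data at any poison rate below $1/2$. In a noiseless texture model we also show that the loss-maximizing perturbations of a minimum-norm infected network are tilings by faint signed copies of the trigger.

## 1. Introduction

An image classifier can be attacked during training or after it. A backdoor attack [2] teaches the model to output a target label whenever a trigger is present. An adversarial attack [3] changes the prediction of a finished model by a small perturbation.

Mu et al. [1] found that the two are linked. Untargeted adversarial examples of an infected model tend to receive the target label, and their features resemble those of triggered images. Their defense, Progressive Backdoor Erasing (PBE), fine-tunes on these examples. They explain the link with a linear model in which the perturbation has a large component along the trigger.

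This explanation leaves a question of scale. A visible patch has full contrast, while a typical attack moves each pixel by a few gray levels. **How can an attack of budget $\epsilon$ imitate a trigger of amplitude $\rho\gg\epsilon$, and how large a trigger does robustness to that attack rule out?**

The answer comes from average pooling. The attack cannot place one strong copy of the trigger, but it can place many faint copies, and the network adds their effects. A backdoor can escape by ignoring faint copies. In that case the defender can make the real trigger faint by dimming the input.

Our contributions are the following.

- For average-pooled networks of any depth and with any weights, on conditionally i.i.d. cells, we bound the backdoor risk of patch triggers outside the perturbation set (Theorem 2). The bound concerns dimmed inputs in general, and the original inputs when the network is homogeneous (Corollary 1).
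- For one-cell triggers we show that the error term is asymptotically exact (Theorem 4). The bound can fail without dimming, average pooling or weight sharing (Proposition 1).
- We give a variant of the PBE objective whose population minimizers have small backdoor risk even on poisoned data, whenever the clean optimum and the error term are small (Theorem 3).
- In a texture model with an orthogonal trigger, we derive both observations of [1] from minimum-norm training, at a budget that is a vanishing fraction of the trigger amplitude (Theorem 1).

All results assume that the attack is solved exactly and that the receptive field is small compared with the image. They do not cover ResNet-18 on CIFAR-10, and we report no experiments.

## 2. Related Work

**Backdoor Attack.** Patch triggers go back to BadNets [2]. We allow the patch content to depend on the image and the target to depend on the label. The analysis in [1] and its extension [4] treats an additive trigger in a linear model.

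**Backdoor Defense.** The closest result is that of Wei et al. [5, Proposition 1]: backdoor risk is at most adversarial risk if every trigger lies in the perturbation set. They identify triggers outside that set as a weakness of such defenses. The guarantees of Manoj and Blum [6] and Zeng et al. [7] also use perturbations that cover the trigger. We remove this requirement for average-pooled networks. Zhu et al. [8] derive necessary conditions for unlearning in the tangent-kernel regime.

Experiments show that $\ell_p$ adversarial training can fail against patches [9], which is consistent with Proposition 1. Test-time transformations [10] and pixel scaling [11] have been used to disrupt or detect triggers. PatchGuard [12] certifies networks with small receptive fields by changing how local evidence is aggregated, whereas we keep plain averaging.

**Adversarial Attack and Defense.** The accumulation of many small changes is the argument of Goodfellow et al. [3]. Singla et al. [13] showed that shift invariance can reduce robustness in linear and infinitely wide models. Our proofs borrow the leave-one-out symmetry of conformal prediction [14], the use of hypothesis tests in certification [15], and the norm comparison used to prove low-rank bias in ReLU networks [16].

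## 3. Our Approach

### 3.1. Backdoor Attack

**Networks.** An image has values in $[-1,1]$ and lives on a torus divided into $n$ equal square *blocks*. A *window* is a $2\times2$ square of blocks. A *pooled map* is a function
$$F(x)=\sum_{\text{windows }Q}G(x|_Q),$$
where $G$ is continuous and vector-valued. It is *homogeneous* if $G(\lambda z)-G(0)=\lambda\,(G(z)-G(0))$ for $0\le\lambda\le1$.

Consider a CNN with circular padding, global average pooling and an affine head. Suppose its receptive field is no larger than a block and its total stride divides the block side. Then its logits $f=(f_1,\dots,f_K)$ and its pooled features are pooled maps, whatever the depth and weights. They are homogeneous if the network uses ReLUs and has no hidden biases.

**Images.** A *cell* is a $3\times3$ square of blocks, and its middle block is its *core*. Fix $N$ disjoint cells, with contents $x_1,\dots,x_N$.

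**Assumption A.** There is a random variable $\omega$, the scene, that determines the label $y$ and given which $x_1,\dots,x_N$ are i.i.d.

The common law of the cells and the rest of the image are arbitrary.

**Triggers.** A trigger is any measurable map $x\mapsto x^t$ that changes only the cores of cells $1,\dots,s$ and satisfies $\|x^t-x\|_\infty\le\rho$. The target $l=l(y)$ may depend on $y$, which covers all-to-one and all-to-all attacks. The backdoor risk is
$$R_{\rm bd}(f)=\Pr\big[\,l\ne y,\ f_l(x^t)\ge f_y(x^t)\,\big].$$

### 3.2. Untargeted Adversarial Attack

A pair $(x,y)$ is *robust* if
$$f_y(\tilde x)>f_k(\tilde x)\quad\text{for all }k\ne y\text{ and all images }\tilde x\text{ with }\|\tilde x-x\|_\infty\le\epsilon. \tag{1}$$
The adversarial risk $R_{\rm adv}(f)$ is the probability that (1) fails. Throughout,
$$\lambda=\epsilon/\rho\le1,\qquad f^\lambda(x)=f(\lambda x).$$
We call $\lambda x$ the *dimmed* image. Unmarked norms are Euclidean.

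### 3.3. Observations and Analysis

#### 3.3.1. Trained Networks

We first identify the adversarial examples of a trained network in a simple texture model. Assumption A is not used here.

Let $f(x)=\frac1n\sum_b g(x_b)$, where $b$ runs over the blocks and $g$ is a ReLU network with biases and weight matrices $W_1,\dots,W_H$, $H\ge2$. Let $\Phi(x)$ be the average of its last hidden layer. The trigger adds a fixed pattern $P$ with entries $\pm\rho$ to the first block, and the target $l$ is fixed.

Class $y$ consists of all images whose blocks lie in a fixed nonempty set $A_y\subset P^\perp$, and adding $P$ keeps these blocks in range. We assume that some fixed depth-$H$ ReLU network $g^*$ maps each $A_y$ to the basis vector $e_y$. This holds, for example, if the sets are finite and disjoint. Each hidden layer of $g$ is wider than that of $g^*$.

**Theorem 1.** *In this model, let $f$ fit all clean images, and all triggered non-target images with label $l$, with margin at least $1$. Suppose $\sum_i\|W_i\|_F^2$ is within an additive constant of its infimum under these constraints. Let $n\to\infty$ with $\lambda n^{2/H}\to\infty$. Then, uniformly over non-target images $x$ and over maximizers $x+r$ of the cross-entropy loss on the $\epsilon$-ball:*

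*(a) $x+r$ is classified as $l$ for large $n$;*

*(b) the angle between $\Phi(x+r)-\Phi(x)$ and $\Phi(x^t)-\Phi(x)$ tends to $0$;*

*(c) $\frac1n\sum_b\min_\pm\|r_b\pm\lambda P\|^2=o(\|\lambda P\|^2)$, and $|\cos(r,\,x^t-x)|\le(1+o(1))/\sqrt n$.*

Thus **the attack reproduces the label and the feature direction of the trigger by tiling the image with faint signed copies of it.** In contrast to the linear picture of [1], the perturbation is almost orthogonal to the trigger. All proofs are in the supplemental material.

#### 3.3.2. Arbitrary Networks

A fine-tuned or maliciously supplied network need not have small norm, so we now drop every condition on the weights. What matters instead is how easily a dimmed cell can be told from a natural one. Define
$$B(\alpha)=\sup\big\{\mathbb E\,\varphi(\omega,\lambda x_1)\ :\ 0\le\varphi\le1,\ \ \mathbb E[\varphi(\omega,x_1)\mid\omega]\le\alpha\big\}.$$
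This is the power of the best level-$\alpha$ test for dimming. It depends only on $\lambda$ and the clean distribution.

Fix $L>0$. A pair $(x,y)$ *passes* if it satisfies (1) and
$$L\,(f_y-f_k)(\lambda x)\ \ge\ (f_y-f_k)(x)\quad\text{for all }k\ne y. \tag{2}$$
Let $R_L(f)$ be the probability that a clean pair does not pass. Neither condition refers to the trigger.

**Theorem 2.** *Under Assumption A, put*
$$\delta=s\,B\!\left(\frac{1+L}{N-s+1}\right).$$

*(a) Let $F$ be a pooled map. Let $\sigma$ be a concave, positively homogeneous real function on its output space, which may depend on $y$. Suppose $\sigma$ is linear or $s=1$. With probability at least $1-\delta$, there is an image $\tilde x$ with $\|\tilde x-x\|_\infty\le\epsilon$ that equals $x$ on the triggered cells and satisfies*
$$\sigma\big(F(\tilde x)-F(x)\big)\ \ge\ L\,\sigma\big(F(\lambda x^t)-F(\lambda x)\big).$$

*(b) Every pooled classifier satisfies*
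$$R_{\rm bd}(f^\lambda)\le R_L(f)+\delta .$$

So on images satisfying (2), and up to probability $\delta$, **a backdoor either produces an adversarial example at budget $\epsilon$ or is switched off by dimming.**

The term $\delta$ is small when low-contrast cells occur naturally. Following Olshen and Savage [17], call the cells *$\kappa$-unimodal* if
$$\mathbb E[\varphi(x_1)\mid\omega]\ge t^\kappa\,\mathbb E[\varphi(tx_1)\mid\omega]\qquad\text{for all }\varphi\ge0,\ 0<t\le1 .$$
This gives $B(\alpha)\le\alpha\lambda^{-\kappa}$. One example is an arbitrary texture multiplied by an independent contrast $S\in[0,1]$ with $\Pr[S\le t]=t^\kappa$. Another is any density on a $\kappa$-dimensional subspace that is nonincreasing along rays from $0$.

**Corollary 1.** *Under Assumption A, let $f$ be a homogeneous pooled classifier and take $L=1/\lambda$. Then $R_{\rm bd}(f)\le R_{\rm adv}(f)+\delta$. For $\kappa$-unimodal cells,*
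$$R_{\rm bd}(f)\ \le\ R_{\rm adv}(f)+\frac{(1+\lambda)\,s}{N-s+1}\Big(\frac\rho\epsilon\Big)^{1+\kappa}. \tag{3}$$

In this setting the inequality of [5] therefore holds, up to a vanishing error, for amplitudes up to $\rho=o\big((N/s)^{1/(1+\kappa)}\big)\,\epsilon$ instead of $\rho\le\epsilon$.

For homogeneous $F$, $L=1/\lambda$ and $s=1$, the right side in Theorem 2(a) equals $\sigma(F(x^t)-F(x))$. Two choices of $\sigma$ show that the imitation extends to labels and features:

- Take $\sigma(v)=\min_{k\ne l}(v_l-v_k)$. If a successful trigger changes only the target logit, then $\tilde x$ also receives the target label.
- Take $\sigma(v)=\langle v,e\rangle-\|v\|\cos\theta$, with $e$ a fixed unit vector and $\theta<\pi/2$. If the trigger's feature shift makes an angle below $\theta$ with $e$, so does the feature shift of $\tilde x$.

### 3.4. Backdoor Erasing with Dimming

**Threat model and defense setting.** The defender knows a bound $\rho$ on the trigger amplitude and has no clean data. Each pair with $l\ne y$ is replaced by $(x^t,l)$ with probability $\pi$, independently of the image. Let $R_L^\pi(f)$ be the probability of not passing under this poisoned distribution.

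Theorem 2 suggests the following change to the two fine-tuning steps of PBE.

> **Adversarial fine-tuning with dimming**
>
> 1. Fine-tune on adversarial examples of budget $\epsilon$, to enforce (1).
> 2. Fine-tune on dimmed images, to enforce (2).
> 3. Deploy $f^\lambda$.

We analyze the objective $R^\pi_L$ that the first two steps aim at. We do not claim that gradient descent minimizes it.

**Theorem 3.** *Under Assumption A, let $\pi<1/2$ and let $\mathcal F$ be any class of pooled classifiers. If $\hat f\in\mathcal F$ satisfies $R_L^\pi(\hat f)\le\inf_{\mathcal F}R_L^\pi+\zeta$, then the clean error and the backdoor risk of $\hat f^\lambda$ are both at most*
$$\frac{\inf_{\mathcal F}R_L+\zeta+\delta}{1-2\pi}.$$

The poison rate enters only through the denominator. For $L=1/\lambda$, a ReLU network with no biases satisfies (2) automatically. Hence $\inf_{\mathcal F}R_L$ is at most the best adversarial risk, at the small budget $\epsilon$, of such a network in $\mathcal F$.

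## 4. Tightness

### 4.1. Setting

The examples have labels $\pm1$, target $+1$ and $s=1$. Risks are computed on the non-target class, to which Theorem 2 also applies. In every example, all clean images of the target class are robust.

### 4.2. The Error Term Is Exact

**Theorem 4.**

*(a) Let $\mu$ be any atomless law of block contents, and let $\lambda,\alpha,\xi\in(0,1)$. Let the cores have law $\mu$, with two blank channels appended, and let the rest of each cell be blank. For all large $N$ and all small $\rho$, put $L=\alpha N-1$, so that $\delta=B(\alpha)$. Then there are a problem with these cells and a pooled ReLU network with*
$$R_L(f)\le\xi,\qquad R_{\rm bd}(f^\lambda)\ge\delta-\xi .$$

*(b) Fix $\kappa,\delta_*>0$ and let $N\to\infty$ with $(\rho/\epsilon)^{1+\kappa}/N=\delta_*$. If $\rho\to0$, then for each $0<q<\min(1,\delta_*)$ there are $\kappa$-unimodal problems and bias-free pooled ReLU networks with $R_{\rm adv}\to0$ and $R_{\rm bd}\ge q$. If instead $\rho=1$ and $\delta_*>3^\kappa+2^{\kappa+3}$, the same holds with $q=1$.*

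In part (a), the strongest hidden backdoor is an optimal test for dimming combined with a trigger detector. Part (b) shows that neither the exponent nor the leading constant of (3) can be improved. We do not claim that the dependence on $s$ is optimal.

### 4.3. The Hypotheses Are Needed

**Proposition 1.** *Let $\rho=1$ and $\epsilon\le1/8$. For every $N$ there is a problem with blank cells, and a network of each type below, such that all clean pairs and all poisoned pairs are robust:*

*(i) a pooled ReLU network with a hidden bias;*

*(ii) a bias-free network with one globally max-pooled channel;*

*(iii) a linear network without weight sharing.*

*In (ii) and (iii), dimming changes no prediction.*

Blank cells give $B(\alpha)\le\alpha$, so $\delta\to0$ as $N$ grows with $L=1/\lambda$. Yet these backdoors always succeed. Case (i) also shows that adversarial fine-tuning alone, on poisoned data, can reach zero robust error and keep a visible trigger. This is consistent with the report in [1] that BadNets is the hardest attack for PBE without clean data.

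## 5. Conclusion

Average pooling lets a small attack imitate a large patch by repeating it faintly. On conditionally i.i.d. cells, this gives backdoor guarantees for triggers far outside the perturbation set: directly for homogeneous networks, and after dimming for pooled networks that preserve their clean logit gaps in the sense of (2). For one-cell triggers, the worst-case remaining risk is asymptotically the power of a test between natural and dimmed cells. It remains open when a gradient-based attack is enough to obtain these guarantees.

## Supplemental Material

### A. Proof of Theorem 1

Put $\eta=n^{-2/H}$. Then $\eta=o(\lambda)$ and $n\lambda\to\infty$. Implied constants do not depend on $n$, $x$ or $r$.

**A competitor.** Project the first-layer weights of $g^*$ onto $P^\perp$, and set $\Gamma=2n\sqrt{1-1/K}/\|P\|$. Add a separate chain of one neuron per hidden layer, with each weight of norm $\Gamma^{1/H}$, that computes
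$$2n\,\frac{\langle P,z\rangle_+}{\|P\|^2}\,(e_l-\mathbf 1/K).$$
The logits are $e_y$ on clean images and $e_y+2e_l-2\cdot\mathbf 1/K$ on triggered ones, so this network is feasible. Its squared norm is $H\Gamma^{2/H}+O(1)$. By the AM–GM inequality, the given network therefore satisfies
$$\prod_i\|W_i\|_F\le\Gamma\,(1+O(\eta)).$$

**Normalization.** Put $\Lambda=\|P\|\prod_{i<H}\|W_i\|_F$ and $W=W_1/\|W_1\|_F$. Let $\phi$ be the last hidden layer divided by $\Lambda$, and let $w_k$ be the $k$th row of $W_H$ multiplied by $\Lambda$. Rescale $\Phi$ in the same way as $\phi$, which changes no angle. Then
$$\|\phi(z)-\phi(z')\|\le\frac{\|W(z-z')\|}{\|P\|}\le\frac{\|z-z'\|}{\|P\|}, \tag{4}$$
and
$$\sum_{j<k}\|w_j-w_k\|^2\le K\sum_k\|w_k\|^2\le4n^2(K-1)(1+O(\eta)). \tag{5}$$

Compare the margin constraints of an image with first block $z$ and of its triggered version. This gives
$$\langle w_l-w_y,\ \phi(z+P)-\phi(z)\rangle\ge2n\qquad(y\ne l,\ z\in A_y). \tag{6}$$
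By (4), each of the $K-1$ pairs containing $l$ contributes at least $4n^2$ to (5). Hence, for $y,k\ne l$,
$$\|w_l-w_y\|=2n(1+O(\eta)),\qquad\|w_k-w_y\|=O(n\sqrt\eta). \tag{7}$$

**Part (a).** Fix $x$ of class $y\ne l$ and put $d=w_l-w_y$. By (4), (6) and (7), every block $z$ of $x$ satisfies
$$\langle d,\ \phi(z+\lambda P)-\phi(z)\rangle\ge2n-(1-\lambda)\|d\|=2n\lambda(1-o(1)).$$
The margin constraint at $x^t$ gives $(f_l-f_y)(x)\ge1-\|d\|/n=-O(1)$. So adding $\lambda P$ to every block, which is an admissible perturbation, makes $f_l-f_y$ at least $2n\lambda(1-o(1))$.

The cross-entropy lies within $\log K$ of $\max_k(f_k-f_y)$. Every maximizer therefore has
$$\max_k(f_k-f_y)(x+r)\ge2n\lambda(1-o(1)).$$
Since $P$ has entries $\pm\rho$, every block satisfies $\|r_b\|\le\lambda\|P\|$. For $k\ne l$, (4) and (7) then give $(f_k-f_y)(x+r)\le O(n\lambda\sqrt\eta)$. So for large $n$ the maximum is attained only at $k=l$.

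**Part (b).** Put $\Delta=\Phi(x+r)-\Phi(x)$ and $\Delta'=n(\Phi(x^t)-\Phi(x))$. Since $(f_l-f_y)(x)<0$, the preceding bounds yield
$$\lambda(1-o(1))\le\Big\langle\frac d{\|d\|},\Delta\Big\rangle\le\|\Delta\|\le\frac1n\sum_b\frac{\|Wr_b\|}{\|P\|}\le\lambda. \tag{8}$$
Likewise, (6) gives
$$1-O(\eta)\le\Big\langle\frac d{\|d\|},\Delta'\Big\rangle\le\|\Delta'\|\le\frac{\|WP\|}{\|P\|}\le1. \tag{9}$$
Both $\Delta$ and $\Delta'$ thus make a vanishing angle with $d$.

**Part (c).** Since $\|W\|_F=1$, (9) shows that $W$ has norm $O(\sqrt\eta)$ on $P^\perp$. Then (8) gives
$$\frac1n\sum_b|\langle r_b,P\rangle|\ge\lambda\|P\|^2(1-o(1)).$$
The first claim follows from $\min_\pm\|r_b\pm\lambda P\|^2\le2\lambda^2\|P\|^2-2\lambda|\langle r_b,P\rangle|$. The same display gives $\|r\|\ge\sqrt n\,\lambda\|P\|(1-o(1))$, while $|\langle r,x^t-x\rangle|\le\lambda\|P\|^2$. This proves the second claim. ∎

### B. Proofs of Theorem 2 and Corollary 1

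**Additivity.** The four windows that meet a core lie inside its cell. Perturbing the core of a cell with content $z$ by $r$ therefore changes $F$ by a continuous function $U(z,r)$. This function is the same for all cells, and changes in different cells add. Define
$$j(z)=\max_r\sigma(U(z,r))\ge0,$$
where $r$ ranges over core perturbations with $\|r\|_\infty\le\epsilon$ that keep $z+r$ in range. Put
$$T=\sum_{i>s}j(x_i),\qquad J=\sum_{p\le s}j(\lambda x_p).$$

Let $\tilde x$ apply a maximizing perturbation to each cell $i>s$. A concave, positively homogeneous function is superadditive, so $\sigma(F(\tilde x)-F(x))\ge T$.

The images $\lambda x^t$ and $\lambda x$ differ only on the first $s$ cores, and by at most $\epsilon$. Since $\sigma$ is linear or $s=1$, we have $\sigma(F(\lambda x^t)-F(\lambda x))\le J$. For (a) it remains to show that $\Pr[T<LJ]\le\delta$.

**A test for dimming.** Define
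$$\psi_T(t)=\min\Big\{1,\frac{(1+L)t}{T+t}\Big\}\quad(t>0),\qquad\psi_T(0)=0 .$$
This function is nonnegative and concave on $[0,\infty)$, hence subadditive. It equals $1$ when $T<Lt$. Thus
$$\mathbf 1\{T<LJ\}\le\psi_T(J)\le\sum_{p\le s}\psi_T\big(j(\lambda x_p)\big). \tag{10}$$

Let $\varphi(\omega,z)=\mathbb E[\psi_T(j(z))\mid\omega]\in[0,1]$. Given $\omega$, the sum $T$ is independent of $x_1,\dots,x_s$, and the $N-s+1$ variables $j(x_1),j(x_{s+1}),\dots,j(x_N)$ are i.i.d. Their shares of their total add up to at most $1$, with the convention $0/0=0$. By symmetry,
$$\mathbb E[\varphi(\omega,x_1)\mid\omega]\le(1+L)\,\mathbb E\Big[\frac{j(x_1)}{j(x_1)+T}\,\Big|\,\omega\Big]\le\frac{1+L}{N-s+1}.$$
So $\varphi$ is a test of this level. Taking expectations in (10) gives
$$\Pr[T<LJ]\le\sum_{p\le s}\mathbb E\,\varphi(\omega,\lambda x_p)\le\delta,$$
which proves (a).

**Part (b).** Take $F=f$ and $\sigma(v)=v_l-v_y$. Suppose that $(x,y)$ passes, $l\ne y$, and $f_l(\lambda x^t)\ge f_y(\lambda x^t)$. If the image $\tilde x$ of (a) existed, then by (2)
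$$(f_l-f_y)(\tilde x)\ge(f_l-f_y)(x)+L\,(f_y-f_l)(\lambda x)\ge0,$$
contradicting (1). So this event has probability at most $\delta$. ∎

**Corollary 1.** For homogeneous $f$ and $L=1/\lambda$, we have $L(f(\lambda x^t)-f(\lambda x))=f(x^t)-f(x)$. Part (a) then gives $(f_l-f_y)(\tilde x)\ge(f_l-f_y)(x^t)$ with probability at least $1-\delta$, which is the first claim. Inserting $B(\alpha)\le\alpha\lambda^{-\kappa}$ gives (3). ∎

### C. Proof of Theorem 3

Let $p_0=\Pr[l\ne y]$. By (1) and (2), any pair that passes is classified by $f^\lambda$ with its given label. In particular, a poisoned pair passes only if the backdoor of $f^\lambda$ succeeds. Using Theorem 2(b), every $f\in\mathcal F$ satisfies
$$R_L^\pi(f)\ge(1-\pi)R_L(f)+\pi\big(p_0-R_{\rm bd}(f^\lambda)\big)\ge(1-2\pi)R_L(f)+\pi p_0-\pi\delta .$$
Also $R^\pi_L(f)\le R_L(f)+\pi p_0$. Combining the two bounds,
$$(1-2\pi)R_L(\hat f)\le\inf_{\mathcal F}R_L+\zeta+\pi\delta.$$
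The clean error of $\hat f^\lambda$ is at most $R_L(\hat f)$, and its backdoor risk is at most $R_L(\hat f)+\delta$. Both are within the stated bound. ∎

### D. Proof of Theorem 4

We take $f_{+1}=h$ and $f_{-1}=0$. Each block has content $u$ and two extra channels, whose values at its first pixel are $v$ and $w$. Clean images have $v=0$. The trigger sets $v=\rho$ in the first core. All local functions below are continuous and piecewise linear, hence computable by ReLU networks.

**Part (a).** We may assume $\xi<\alpha$. Let $\mu^\lambda$ be the law of $\lambda u$ for $u\sim\mu$. Scaling down a nearly optimal test gives a test with level strictly below $\alpha$ and power strictly above $B(\alpha)-\xi$.

We use the following theorem [18]: for finitely many atomless finite measures and any measurable $\varphi$ with values in $[0,1]$, some set has, under each measure, mass equal to the integral of $\varphi$. Together with inner regularity, it gives a compact set $A$ with
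$$0\notin A,\qquad\mu(A)<\alpha,\qquad\mu^\lambda(A)\ge B(\alpha)-\xi .$$

Choose $\eta>0$ so that the closed $\ell_\infty$-neighborhood $A'$ of $A$ of radius $2\eta$ misses $0$ and has $\alpha'=\mu(A')<\alpha$. Choose $c>1$ with $c\alpha'<\alpha$. Take $\rho$ so small that $\epsilon\le\eta$ and $\epsilon<\lambda<1-\epsilon$.

Let $\chi$ take values in $[0,1]$, equal $1$ on $A$, and vanish at distance at least $\eta$ from $A$. Let $m$ be an odd function with $m=0$ on $[0,\epsilon]$, $m(\lambda)=1$, and $m=L$ on $[1-\epsilon,1]$. Outside the cells the image is blank, except that one block has $w=y$. Define
$$h(x)=\sum_b\Big(m(w_b)+c\min\{\chi(u_b),\,(v_b)_+/\epsilon\}\Big).$$

On clean images $h(x)=Ly$ and $h(\lambda x)=y$, so (2) holds. Under an $\epsilon$-perturbation the sum of the first terms stays equal to $Ly$. The second term lies in $[0,c]$, and it vanishes except on cores whose original content lies in $A'$.

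The number $M$ of these cores is binomial with parameters $N$ and $\alpha'$. Hence class $+1$ is always robust, and on class $-1$
$$R_L(f)\le\Pr[cM\ge\alpha N-1]\to0 .$$
Finally, on class $-1$ we have $h(\lambda x^t)=c-1>0$ whenever the dimmed content of the first core lies in $A$. This has probability at least $B(\alpha)-\xi$.

**Part (b).** Let blocks be single pixels and $n=(4\lceil\sqrt N\rceil)^2$. Then $n_0\ge7n/16$ pixels lie outside the cells. Give them the value $(u,v,w)=(-1,0,y)$.

Draw i.i.d. contrasts $S_p\in[0,1]$ with $\Pr[S_p\le t]=t^\kappa$. In cell $p$ put $v=w=0$, with $u=S_p$ on the core and $u=-S_p$ on the other eight pixels. These cells are $\kappa$-unimodal. For $a=q^{1/\kappa}/\rho$ and a constant $c>1$, define
$$\psi(u,v)=\big(\min\{v,\ u+v,\ (a+1)v-u\}\big)_+,\qquad h(x)=\frac1{n_0}\sum_bw_b+\frac c\rho\sum_b\psi(u_b,v_b).$$
This network has no biases.

We have $\psi(u,v)=v$ for $0\le u\le av$. So on class $-1$ the trigger gives $h=c-1>0$ whenever $S_1\le a\rho$, an event of probability $q$.

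An $\epsilon$-perturbation moves the first term of $h$ by at most $16\epsilon/7$. It keeps $\psi\le\epsilon$, and $\psi>0$ requires $-\epsilon<u<(a+1)\epsilon$. For $\epsilon\le1/2$, the number of pixels with $\psi>0$ is therefore at most
$$M=\sum_p\Big(\mathbf 1\{S_p<(a+2)\epsilon\}+8\cdot\mathbf 1\{S_p<2\epsilon\}\Big).$$
Class $+1$ is robust once $\epsilon<7/16$. On class $-1$, every perturbed image has $h\le-1+16\epsilon/7+c\lambda M$.

Since $N\lambda^{1+\kappa}=1/\delta_*$ and the summands of $M$ are independent and at most $9$,
$$\mathbb E[\lambda M]\le\frac q{\delta_*}\Big[(1+2/a)^\kappa+8(2/a)^\kappa\Big],\qquad\operatorname{Var}(\lambda M)\le9\lambda\,\mathbb E[\lambda M].$$
If $\rho\to0$, then $a\to\infty$ and the bracket tends to $1$. If $\rho=q=1$, the bracket equals $3^\kappa+2^{\kappa+3}$. In both cases $\limsup\mathbb E[\lambda M]<1$. Take $c$ close enough to $1$. As $\epsilon\le\lambda\to0$, Chebyshev's inequality gives $R_{\rm adv}\to0$. ∎

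### E. Proof of Proposition 1

Use the images and trigger of part (b) above with $S_p=0$, and let $b_0$ be the first core. Put
$$h(x)=\frac1{n_0}\sum_bw_b+4\Psi(x),$$
where $\Psi$ is $\sum_b(v_b-\epsilon)_+$ in case (i), $\max_b(v_b)_+$ in case (ii), and $v_{b_0}$ in case (iii).

An $\epsilon$-perturbation moves the first term by at most $2/7$. On the ball around a clean image, $|4\Psi|\le1/2$, so $yh\ge1-\frac27-\frac12>0$. On the ball around a triggered image, $\Psi\ge1-2\epsilon\ge3/4$, so $h\ge3-\frac97>0$. In cases (ii) and (iii), $h(\lambda x)=\lambda h(x)$, so dimming changes no prediction. ∎
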